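# Subspace-Informed Matrix Recovery: The Exact Limit of Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times n$ matrix of rank $r$ from Gaussian linear measurements, given two prior subspaces whose principal angles with the column and row spaces are known. Earlier work selects a family of penalties, usually weighted nuclear norms, and tunes its parameters. We ask how many measurements the best of all convex penalties needs. For priors of dimension $o(n)$, the worst-case answer is asymptotically

$$n\sum_{i=1}^r\Big(2+\frac{8\sin\theta_u(i)\sin\theta_v(i)}{1+\sin\theta_u(i)\sin\theta_v(i)}\Big),$$

where both lists of angles are sorted in the same order. Below this number every convex penalty fails on some matrix with these angles. Above it, the multi-weight nuclear norm minus one linear term succeeds. The weights are explicit, and the linear term can be estimated from a vanishing fraction of the data. Without that term, no choice of weights reaches the limit for angles strictly between $0^\circ$ and $90^\circ$. A single weight per subspace does not reach it in general, even with the linear term.

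## I. Introduction

Low-rank recovery is the task of reconstructing a matrix $X\in\mathbb R^{n\times n}$ of rank $r\ll n$ from a vector $y\in\mathbb R^m$ with $\|y-\mathcal A(X)\|\le e$, where $\mathcal A$ is linear. The convex approach chooses a penalty $f$ and solves

$$\min_Z f(Z)\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|\le e.\tag{1}$$

Throughout, $\mathcal A(Z)_k=\langle A_k,Z\rangle$, and the matrices $A_k$ have independent standard normal entries. The nuclear norm then needs about $6rn$ measurements [8], [9], while $X$ has about $2rn$ degrees of freedom.

In channel tracking and collaborative filtering, one often has estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of the column and row spaces, of dimension $r'\ge r$. Fazael Ardakani, Daei, Amini, Skoglund and Fodor [1] use them through the multi-weight norm $\|Q_uZQ_v\|_*$. The matrix $Q_u$ is the identity on $\widetilde{\mathcal U}^\perp$ and multiplies the $i$-th vector of a principal basis of $\widetilde{\mathcal U}$ by a weight $\lambda_i\in(0,1]$. The matrix $Q_v$ is built in the same way from weights $\gamma_i$. The weights are tuned to the full list of principal angles.

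This raises a question that tuning cannot settle. *How many measurements can any convex program save by knowing all the principal angles, and does the multi-weight norm obtain the whole saving?*

We answer both parts. The best penalty turns out to have the form

$$f(Z)=\|Q_uZQ_v\|_*-\langle\widetilde UB\widetilde V^T,Z\rangle,\tag{2}$$

where $\widetilde U,\widetilde V\in\mathbb R^{n\times r}$ contain the principal vectors of the priors. We call the $r\times r$ matrix $B$ the *tilt*.

### A. Prior Arts

Aravkin et al. [2] proposed one weight per prior subspace. Eftekhari, Yang and Wakin [3] proved recovery and completion guarantees for that penalty. To minimize a constant in their bounds, they suggested a weight that simplifies to $\lambda^2=\sin\theta/(1+\sin\theta)$, with $\theta$ the largest angle. Our optimal weights apply their expression to each angle separately.

Multiple weights are analyzed under the restricted isometry property in [5] and for entry sampling in [1]. These results are sufficient conditions, so they do not show that one penalty needs fewer samples than another. For completion, the plain nuclear norm has since been shown to attain the order-optimal rate [11], [12]. This makes exact constants the natural ground for a comparison.

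Daei, Amini and Haddadi [4] consider Gaussian measurements with one weight per subspace, and they numerically minimize an estimate of the statistical dimension. Their notion of optimality is confined to that family.

The idea of subtracting a correlation term is due to Zhang, Cui and Liu [6], [7]. They apply it to the unweighted nuclear norm and prove upper bounds.

The principle that the convex hull of a model gives the smallest descent cones underlies the atomic norms of Chandrasekaran et al. [8] and the theory of Traonmilin, Gribonval and Vaiter [10]. We apply it to the orbit of $X$ under the rotations that fix the prior. To our knowledge, the threshold of this hull had not been computed, and no tractable penalty was known to attain it.

### B. Contributions and key differences with prior works

1. **Exact limit.** Theorems 1 and 2 give the sharp worst-case threshold over all convex penalties, in closed form. The rank may be fixed or growing.
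2. **An optimal program.** The threshold is attained by (2) with explicit parameters. Theorem 3 estimates the tilt from the data, so the method needs only the prior information assumed in [1].
3. **The standing of weighted norms.** With suitable weights, the norm of [1] is nearly optimal for small angles, but it is never exactly optimal (Theorem 4). Multiple weights are provably better than a single weight within the family (2) (Theorem 5).

All results concern Gaussian measurements, as in [4]. We make no claim about the threshold for entry sampling.

### C. Outline

Section II fixes the model, Section III states the results, and Section IV evaluates the threshold. Section V concludes. The proofs are in the appendices.

### D. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For square $M$, $\operatorname{polar}(M)$ is an orthogonal matrix $O$ that maximizes $\langle M,O\rangle$. The matrix $N$ is always $n\times n$ with independent standard normal entries. Limits are taken as $n\to\infty$, "with high probability" means with probability tending to one, and $o_P,O_P$ denote bounds in probability. The number $\varepsilon\in(0,1)$ is fixed.

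## II. Background

Let $n\ge r+r'$. The principal angles $\theta_u(i)$ and $\theta_v(i)$, $1\le i\le r$, lie in $(0,\pi/2]$ and are non-increasing in $i$. Write $s_i,c_i$ for the sine and cosine of $\theta_u(i)$, and $s_i',c_i'$ for those of $\theta_v(i)$. The corresponding diagonal matrices are $S_u,C_u,S_v,C_v$.

**Definition 1.** The priors, the angles and the principal vectors $\widetilde U,\widetilde V$ are given. The class $\mathcal X$ consists of the matrices compatible with them:

$$X=U\Sigma V^T,\qquad U=\widetilde UC_u+\bar US_u,\qquad V=\widetilde VC_v+\bar VS_v.\tag{3}$$

Here $\bar U,\bar V\in\mathbb R^{n\times r}$ have orthonormal columns in $\widetilde{\mathcal U}^\perp,\widetilde{\mathcal V}^\perp$, and the *core* $\Sigma$ is any invertible $r\times r$ matrix. We call $X$ *aligned* if $\Sigma$ is diagonal and positive.

**Definition 2.** Let $\mathbb G$ be the group of maps $Z\mapsto R_uZR_v^T$, where $R_u,R_v$ are orthogonal and fix $\widetilde{\mathcal U},\widetilde{\mathcal V}$ pointwise. A penalty is *invariant* if it is constant on the orbits of $\mathbb G$.

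An invariant penalty prefers no direction outside the priors. Every penalty of the form (2) is invariant.

The statistical dimension of a convex cone $\mathcal K$ with polar $\mathcal K^\circ$ is $\delta(\mathcal K)=\mathbb E\operatorname{dist}^2(N,\mathcal K^\circ)$. We write $\delta(f,X)$ for the statistical dimension of the descent cone

$$\{H:\ f(X+\tau H)\le f(X)\text{ for some }\tau>0\}.$$

We use two published facts, valid for every convex cone and every $\tau\ge0$.

**Fact 1** ([13], [8]). With probability at least $1-\exp(-\tau^2/2)$, all $H\in\mathcal K$ satisfy
$$\|\mathcal A(H)\|\ge\big(\sqrt{m-1}-\sqrt{\delta(\mathcal K)}-\tau\big)\|H\|_F.$$

**Fact 2** ([9, Theorem 7.1]). If $m\le\delta(\mathcal K)-\tau$, then $\mathcal K\cap\ker\mathcal A\ne\{0\}$ with probability at least
$$1-4\exp\Big(-\frac{\tau^2/8}{\delta(\mathcal K)+\tau}\Big).$$

## III. Main results

Put

$$\rho_{ij}=s_is_j',\qquad\varphi=\sum_{i=1}^r\frac{\rho_{ii}}{1+\rho_{ii}},\qquad m_\star=2rn+8n\varphi.\tag{4}$$

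The optimal weights are

$$\lambda_i^2=\frac{s_i}{1+s_i},\quad\gamma_i^2=\frac{s_i'}{1+s_i'}\quad(i\le r),\qquad\lambda_i=\gamma_i=1\quad(i>r).\tag{5}$$

To define the optimal tilt $B_X$, let $T_u=C_u(I+S_u)^{-1}$ and $T_v=C_v(I+S_v)^{-1}$, and set

$$O=\operatorname{polar}(S_u^{1/2}\Sigma S_v^{1/2}),\qquad K_{ij}=\frac{\sqrt{\rho_{ij}}}{1+\rho_{ij}}\,O_{ij},\qquad B_X=T_uKT_v.\tag{6}$$

**Theorem 1** (Achievability). *Let $f$ be the penalty (2) with weights (5). For every $X\in\mathcal X$ and every $B$,*

$$\delta(f,X)\le2rn+4(\sqrt n+4\sqrt r)^2\big(2\varphi+\|B-B_X\|_F^2\big).\tag{7}$$

*Suppose that $r=o(n)$, $\|B-B_X\|_F^2=o(r)$ and $m\ge(1+\varepsilon)m_\star$. Then, with high probability, every solution $\widehat X$ of (1) satisfies $\|\widehat X-X\|_F=O\big(e/(\varepsilon\sqrt m)\big)$. Recovery is exact when $e=0$.*

Proof. See Appendix B.

**Theorem 2** (Converse). *Let $r'=o(n)$, $e=0$ and $m\le(1-\varepsilon)m_\star$.*

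*(a) Let $X$ be aligned. With high probability there is a matrix $Z\ne X$ with $\mathcal A(Z)=\mathcal A(X)$ such that $f(Z)\le f(X)$ for all invariant convex $f$ simultaneously.*

*(b) Fix any convex $f:\mathbb R^{n\times n}\to\mathbb R$, invariant or not, and any positive diagonal $\Sigma$. There is an $X\in\mathcal X$ with core $\Sigma$ which, with high probability, is not the unique solution of (1).*

Proof. See Appendix C.

**Remark 1** (Scope of the converse). Part (a) covers invariant penalties tuned after seeing $\mathcal A$, $y$ and even $X$. In general $m_\star$ is the threshold for the worst core. If $r=1$, or if the angles on each side are all equal, an SVD of $\Sigma$ rotates the principal bases so that $X$ is aligned. In these cases $m_\star$ is the threshold for every $X$.

**Remark 2** (Reading the formula). Each pair of angles costs between $2n$ and $6n$ measurements, and the cost depends only on the product of the two sines. A sufficiently accurate prior on one side therefore brings the count close to $2rn$, even when the other prior is useless.

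The tilt depends on $X$ only through the orthogonal matrix $O$, which is cheap to estimate. Reserve $m_0$ measurements and form

$$\widehat\Sigma=C_u^{-1}\widetilde U^T\Big(\frac1{m_0}\sum_{k\le m_0}y_kA_k\Big)\widetilde VC_v^{-1}.$$

Compute $\widehat B$ from (6) with $\widehat\Sigma$ in place of $\Sigma$. Then solve (1) on the remaining measurements, with weights (5) and tilt $\widehat B$.

**Theorem 3** (Estimated tilt). *Let $e=0$, and let the angles stay in a fixed compact subset of $(0,\pi/2)$. Assume that $\kappa=\sigma_1(X)/\sigma_r(X)$ satisfies $\kappa^2r=o(n)$. Choose $m_0$ with $\kappa^2r^2=o(m_0)$ and $m_0=o(rn)$. If the total number of measurements is at least $(1+\varepsilon)m_\star$, the procedure returns $X$ with high probability.*

Proof. See Appendix B.

### A. Weighting without a tilt

The case $B=0$ is the penalty of [1].

**Theorem 4.** *Let $B=0$.*

*(a) Suppose that $\bar s=\max(s_1,s_1')\le1/2$. For $i\le r$ take*

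$$\lambda_i^2=\frac{s_i(4\bar s-s_i)}{c_i^2},\qquad\gamma_i^2=\frac{s_i'(4\bar s-s_i')}{c_i'^2},$$

*and set the other weights to one. Then every $X\in\mathcal X$ satisfies*

$$\delta(f,X)\le2rn+8(\sqrt n+4\sqrt r)^2(1+11\bar s^2)\,\varphi.$$

*(b) Fix $r$, $r'$ and angles in $(0,\pi/2)$, and let $X$ be aligned. Then*

$$\liminf_{n\to\infty}\ \inf_{\lambda_i,\gamma_i\in(0,1]}\ \frac{\delta(f,X)}{m_\star}>1.$$

Proof. See Appendix D.

**Remark 3.** Part (a) gives closed-form weights for the norm of [1] that use no information about the core. For $r=o(n)$, their excess over $2rn$ is asymptotically within a factor $1+11\bar s^2$ of the optimal excess $8n\varphi$.

### B. Uniform weighting

The penalties of [2], [3] use one weight for each prior. Allowing a tilt as well includes the correlation penalty of [6] with a prior matrix of the form $\widetilde UB\widetilde V^T$.

**Theorem 5.** *Fix $r$, $r'$ and the angles. Suppose that the $\theta_v(i)$ are all equal and that the $\theta_u(i)$ take at least three distinct values. Let $X$ be aligned, and restrict (2) to $\lambda_i\equiv\lambda$ and $\gamma_i\equiv\gamma$. Then*

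$$\liminf_{n\to\infty}\ \inf_{\lambda,\gamma\in(0,1],\ B}\ \frac{\delta(f,X)}{m_\star}>1.$$

Proof. See Appendix D.

**Remark 4.** By Fact 2, Theorems 4(b) and 5 give ranges of $m$ in which the restricted program fails with high probability for any choice of its parameters, while the program of Theorem 1 succeeds. We do not compute the size of these gaps.

## IV. Numerical values

The values below are evaluations of formulas; no simulations were run. In the table, the angles on each side are equal. For comparison, the bound in [6, Lemma 3], with the best linear term supported on the priors, has leading term $rn(6-4\cos^2\theta_u\cos^2\theta_v)$.

| $(\theta_u,\theta_v)$ | $(30^\circ,30^\circ)$ | $(45^\circ,45^\circ)$ | $(5^\circ,60^\circ)$ | $(10^\circ,90^\circ)$ | $(90^\circ,90^\circ)$ |
|---|---|---|---|---|---|
| $m_\star/(rn)$ | 3.60 | 4.67 | 2.56 | 3.18 | 6 |
| Bound of [6], divided by $rn$ | 3.75 | 5.00 | 5.01 | 6 | 6 |

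For the three rank-four lists of angles in the experiments of [1], formula (4) gives $8.04n$, $9.79n$ and $18.79n$. The value without a prior is $24n$.

## V. Conclusion

Under Gaussian measurements, the principal angles determine the worst-case limit of convex recovery through (4). The multi-weight nuclear norm attains this limit once a linear term is added. It remains open to find the best threshold for each non-aligned core, and to decide whether (4) also governs entry sampling at large rank.

## Appendix A: Required lemmas and backgrounds

### A. Constructing the bases

Each definition for the column side has a counterpart for the row side. Columns of matrices are denoted by the corresponding lowercase letters.

Let $W_u=\bar UC_u-\widetilde US_u$. The matrix $[U\ W_u]$ has orthonormal columns and the same span as $[\widetilde U\ \bar U]$. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, define

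$$\Delta_u=(\Lambda^2C_u^2+S_u^2)^{1/2},\qquad L_u=(I-\Lambda^2)S_uC_u\Delta_u^{-1},\qquad E_u=(\Lambda^2\Delta_u^{-2}-\tfrac12I)^{1/2}.$$

Call the weights *admissible* if $E_u$ and $E_v$ are real and $\lambda_i=\gamma_i=1$ for $i>r$.

Write a vector as $x=Ua+W_ub+x_0$, with $x_0$ orthogonal to $U$ and $W_u$. For admissible weights,

$$\|Q_ux\|^2=\sum_i\big[\lambda_i^2(c_ia_i-s_ib_i)^2+(s_ia_i+c_ib_i)^2\big]+\|x_0\|^2.$$

Completing the square in each $a_i$ gives

$$\|Q_ux\|^2=\|\Delta_ua+L_ub\|^2+\|E_ub\|^2+|x|_u^2,\qquad|x|_u^2:=\tfrac12\|b\|^2+\|x_0\|^2.\tag{8}$$

This is the triangular factorization used in [3] and [1], with the term $\frac12\|b\|^2$ split off.

### B. Certificates

Let $N_\perp=(I-UU^T)N(I-VV^T)$ and

$$t=\max\{x^TN_\perp x':\ |x|_u\le1,\ |x'|_v\le1\}.$$

The first lemma says that the factor $\frac12$ in (8) costs nothing to first order.

**Lemma 1.** $\mathbb E\,t^2\le4(\sqrt n+4\sqrt r)^2$.

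**Lemma 2.** *Let the weights be admissible, let $O=\operatorname{polar}(\Delta_u\Sigma\Delta_v)$, and let $J\in\mathbb R^{r\times r}$ satisfy $\|J\|\le1$. Put*

$$F_J=(U\Delta_u+W_uL_u)\,O\,(V\Delta_v+W_vL_v)^T+W_uE_uJE_vW_v^T.$$

*Then the penalty (2) satisfies*

$$\delta(f,X)\le2rn+4(\sqrt n+4\sqrt r)^2\,\|F_J-\widetilde UB\widetilde V^T\|_F^2.$$

### C. The orbit

With $K$ as in (6), define

$$G=UK\bar V^T+\bar UKV^T.$$

Since $U^T\bar U=S_u$ and $V^T\bar V=S_v$,

$$\|G\|_F^2=2\sum_{i,j}(1+\rho_{ij})K_{ij}^2=2\sum_{i,j}O_{ij}^2\frac{\rho_{ij}}{1+\rho_{ij}}\le2\varphi.\tag{9}$$

To justify the inequality, note that $(O_{ij}^2)$ is doubly stochastic. By Birkhoff's theorem it suffices to consider permutations. On $[0,1]^2$,

$$\partial_s\partial_{s'}\frac{ss'}{1+ss'}=\frac{1-ss'}{(1+ss')^3}\ge0.$$

Removing an inversion from a permutation therefore never decreases the sum, so the identity is a maximizer. For aligned $X$ we have $O=I$, and equality holds in (9).

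**Lemma 3.** *Let $X$ be aligned, and let $\mathcal K$ be the convex cone generated by $\mathbb GX-X$.*

*(a) If $r'=o(n)$, then $\operatorname{dist}^2(N,\mathcal K^\circ)\ge(1-o_P(1))\,m_\star$.*

*(b) Fix $r$, $r'$ and the angles. If a random $Y\in\mathcal K^\circ$ satisfies $\|N-Y\|_F^2\le m_\star+o_P(n)$, then*

$$\|Y-2\sqrt n\,G-N_\perp\|_F=o_P(\sqrt n).\tag{10}$$

The three lemmas are proved in Appendix E.

## Appendix B: Proofs of Theorems 1 and 3

*Proof of Theorem 1.* For the weights (5), direct substitution gives

$$\Delta_u=S_u^{1/2},\qquad L_u=T_uS_u^{1/2},\qquad E_u=T_u/\sqrt2.$$

The weights are thus admissible, and the matrix $O$ of Lemma 2 is that of (6).

We first bound $K$ by a standard device from matrix analysis [14]. With $\mathrm j$ the imaginary unit,

$$\frac{\sqrt\rho}{1+\rho}=\frac12\int_{\mathbb R}\frac{\rho^{\,\mathrm j\omega}}{\cosh\pi\omega}\,d\omega,\qquad\text{so}\qquad K=\frac12\int_{\mathbb R}S_u^{\mathrm j\omega}\,O\,S_v^{\mathrm j\omega}\,\frac{d\omega}{\cosh\pi\omega}.$$

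The matrix $2K$ is an average of unitary matrices, and hence $\|2K\|\le1$. We may therefore take $J=-2K$.

Next we use the identities

$$U+W_uT_u=\widetilde UT_u+\bar U,\qquad W_uT_u=-\widetilde UT_uS_u+\bar U(I-S_u),\qquad S_u^{1/2}OS_v^{1/2}=K+S_uKS_v.$$

In the bases $[\widetilde U\ \bar U]$ and $[\widetilde V\ \bar V]$, they express $F_J$ as

$$\begin{bmatrix}T_u\\I\end{bmatrix}(K+S_uKS_v)\begin{bmatrix}T_v&I\end{bmatrix}-\begin{bmatrix}-T_uS_u\\I-S_u\end{bmatrix}K\begin{bmatrix}-S_vT_v&I-S_v\end{bmatrix}=\begin{bmatrix}T_uKT_v&C_uK\\KC_v&S_uK+KS_v\end{bmatrix}.$$

That is, $F_J=\widetilde UB_X\widetilde V^T+G$. Since $\widetilde U^TG\widetilde V=0$,

$$\|F_J-\widetilde UB\widetilde V^T\|_F^2=\|G\|_F^2+\|B-B_X\|_F^2.$$

Lemma 2 and (9) now give (7).

Under the asymptotic assumptions, (7) reads $\delta(f,X)\le(1+o(1))m_\star$. By Fact 1, with high probability $\|\mathcal A(H)\|\ge c\,\varepsilon\sqrt m\,\|H\|_F$ on the descent cone, for an absolute constant $c>0$. If $Z$ is feasible and $f(Z)\le f(X)$, then $H=Z-X$ lies in that cone and $\|\mathcal A(H)\|\le2e$. These matrices $Z$ therefore form a nonempty compact set. Solutions exist, and they obey the stated bound. ∎

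*Proof of Theorem 3.* For unit vectors $x,x'$, the variable $y_k\,x^TA_kx'$ has mean $x^TXx'$ and variance at most $2\|X\|_F^2$. Also $\widetilde U^TX\widetilde V=C_u\Sigma C_v$. Hence

$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2=O\big(r^3\sigma_1(X)^2/m_0\big).$$

Let $M=S_u^{1/2}\Sigma S_v^{1/2}$, and define $\widehat M$ and $\widehat O$ from $\widehat\Sigma$ in the same way. The matrix $O^TM$ is symmetric with smallest eigenvalue $\sigma_r(M)$, and $\langle\widehat M,O-\widehat O\rangle\le0$. Therefore

$$\tfrac12\sigma_r(M)\|O-\widehat O\|_F^2\le\langle M,O-\widehat O\rangle\le\|M-\widehat M\|_F\,\|O-\widehat O\|_F.$$

It follows that

$$\mathbb E\|\widehat B-B_X\|_F^2\le\tfrac14\,\mathbb E\|\widehat O-O\|_F^2=O(\kappa^2r^3/m_0)=o(r).$$

For large $n$, at least $(1+\varepsilon/2)m_\star$ measurements remain, and they are independent of $\widehat B$. Apply Theorem 1 conditionally on $\widehat B$. ∎

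## Appendix C: Proof of Theorem 2

Lemma 3(a) gives $\delta(\mathcal K)\ge(1-o(1))m_\star$. By Fact 2, with high probability $\ker\mathcal A$ contains a nonzero element of $\mathcal K$. After scaling, this element is $Z-X$ with $Z\in\operatorname{conv}(\mathbb GX)$. An invariant convex $f$ equals $f(X)$ on the orbit, so $f(Z)\le f(X)$. This proves (a).

For (b), take the orbit of any member of $\mathcal X$ with core $\Sigma$. It is compact and consists of aligned matrices with that core. Let $X$ maximize the continuous function $f$ on it. Then $f\le f(X)$ on $\operatorname{conv}(\mathbb GX)$, and the same argument applies. ∎

## Appendix D: Proofs of Theorems 4 and 5

*Proof of Theorem 4(a).* Put $k=4\bar s$. Since $ks_i\le1$, the weights lie in $(0,1]$. We have $\Delta_u^2=kS_u$, so $O$ is again the matrix in (6). Moreover,

$$(L_u)_{ii}^2=\frac{(1-ks_i)^2s_i}{kc_i^2},\qquad(E_u)_{ii}^2=\frac{k-s_i-kc_i^2/2}{kc_i^2}\ge\frac{s_i}{kc_i^2}\ge(L_u)_{ii}^2.$$

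The weights are admissible, and $J=-E_u^{-1}L_uOL_vE_v^{-1}$ satisfies $\|J\|\le1$. This choice cancels the block $W_u^TF_JW_v$.

Since $0\le1-ks_i\le c_i$, we also have $(L_u)_{ii}^2\le s_i/k$. The three remaining blocks and (9) give

$$\|F_J\|_F^2\le(k^2+2)\sum_{i,j}O_{ij}^2\rho_{ij}\le2(1+8\bar s^2)(1+\bar s^2)\varphi\le2(1+11\bar s^2)\varphi.$$

Lemma 2 completes the proof. ∎

*A necessary condition for optimality.* Fix $r$, $r'$ and the angles, and let $X$ be aligned. Suppose that, along a subsequence of dimensions, penalties of the form (2) satisfy $\delta(f,X)\le m_\star+o(n)$. The weights need not be admissible.

Let $Y$ be the projection of $N$ onto the polar of the descent cone. Invariance of $f$ gives $Y\in\mathcal K^\circ$. The negative part of $(\|N-Y\|_F^2-m_\star)/n$ is bounded, and it tends to zero in probability by Lemma 3(a). The whole variable has mean at most $o(1)$, so its positive part also tends to zero in mean. Thus (10) holds.

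Put $\xi_i=(\Delta_v)_{ii}/(\Delta_u)_{ii}$. The matrix $Q_uXQ_v$ has singular vector pairs $Q_uu_i/(\Delta_u)_{ii}$ and $Q_vv_i/(\Delta_v)_{ii}$. Hence every subgradient $Y_1$ of the weighted norm at $X$ satisfies

$$Y_1v_i=\xi_iQ_u^2u_i,\qquad Y_1^Tu_i=\xi_i^{-1}Q_v^2v_i,\qquad x^TY_1x'\le\|Q_ux\|\,\|Q_vx'\|.\tag{11}$$

In particular, $\bar u_i^T(Y_1-\widetilde UB\widetilde V^T)v_i=\xi_is_i\ne0$, so $0\notin\partial f(X)$. The polar of the descent cone is then generated by $\partial f(X)$ [15, Corollary 23.7.1]. We can write $Y=\tau(Y_1-\widetilde UB\widetilde V^T)$ with $\tau\ge0$.

Since $\bar u_i^TGv_i=u_i^TG\bar v_i=\sqrt{\rho_{ii}}$, equations (10) and (11) give

$$\tau\xi_is_i=(2+o_P(1))\sqrt{n\rho_{ii}},\qquad\tau s_i'/\xi_i=(2+o_P(1))\sqrt{n\rho_{ii}}.$$

Multiplying and dividing these relations, we obtain

$$\tau=(2+o_P(1))\sqrt n,\qquad\xi_i^2\to s_i'/s_i\quad(1\le i\le r).\tag{12}$$

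*Proof of Theorem 5.* If the claim fails, (12) holds along a subsequence on which $\lambda\to\lambda_0\in[0,1]$. The number $(\Delta_v)_{ii}^2/s_i'$ does not depend on $i$. By (12), neither does

$$\lim\frac{(\Delta_u)_{ii}^2}{s_i}=\frac{\lambda_0^2}{s_i}+(1-\lambda_0^2)s_i.$$

As a function of $s_i$, the right side is strictly convex if $\lambda_0>0$ and strictly increasing if $\lambda_0=0$. It cannot take the same value at three points. ∎

*Proof of Theorem 4(b).* Suppose the claim fails, so that (10)–(12) hold with $B=0$. We work with the first pair of angles and drop the index $1$. Let $w,w'$ be the first columns of $W_u,W_v$.

By (11), $\widetilde u^TYv=\tau\xi\lambda^2c$. Also $\widetilde u^TGv=cs'K_{11}$. Since $c>0$, equations (10) and (12) force $\lambda^2\to\rho/(1+\rho)$. The same limit holds for $\gamma^2$.

Define

$$p=w-\frac{c\,u}{s+s'}=\frac{cs'\bar u-(1+\rho)\widetilde u}{s+s'},\qquad p'=\frac{c'v}{s+s'}-w'.$$

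Substitution gives

$$\|Q_up\|^2\to\frac{s'}{s+s'},\qquad\|Q_vp'\|^2\to\frac{s}{s+s'},\qquad\beta:=p^TGp'=\frac{K_{11}cc'}{s+s'}>0.$$

Let $P_u,P_v$ project onto the orthogonal complements of $\widetilde{\mathcal U}+\operatorname{span}\bar U$ and $\widetilde{\mathcal V}+\operatorname{span}\bar V$. On the direct sum of their ranges, put

$$H=\frac1{\sqrt n}\begin{bmatrix}0&P_uNP_v\\P_vN^TP_u&0\end{bmatrix},\qquad g=\frac1{\sqrt n}\begin{bmatrix}-P_uNw'\\P_vN^Tw\end{bmatrix}.$$

The vector $\sqrt n\,g$ is standard normal and independent of $H$. The spectral distribution of $H$ converges to the semicircle law on $[-2,2]$, and $\|H\|\to2$. Hence, for fixed $\nu>2$, the vector $\zeta=(\nu I-H)^{-1}g$ has norm $O_P(1)$, and

$$g^T\zeta\to\nu-\sqrt{\nu^2-4}\quad\text{in probability}.$$

Write $\zeta=(x_0,x_0')$, and take $x=p+x_0$ and $x'=p'+x_0'$. By (11), $2x^TYx'\le\tau(\|Q_ux\|^2+\|Q_vx'\|^2)$. Dividing by $\sqrt n$ and using (10) and (12), we obtain

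$$4\beta+2g^T\zeta+\zeta^TH\zeta\le2+2\|\zeta\|^2+o_P(1).$$

On the other hand, $\zeta^TH\zeta=\nu\|\zeta\|^2-g^T\zeta\ge2\|\zeta\|^2-g^T\zeta$. Therefore $4\beta+\nu-\sqrt{\nu^2-4}\le2$. Letting $\nu\downarrow2$ gives $\beta\le0$, a contradiction. ∎

## Appendix E: Proofs of the lemmas

*Proof of Lemma 1.* We may restrict the maximum to $x\perp U$ and $x'\perp V$ with $|x|_u=|x'|_v=1$. Then $x^TN_\perp x'=x^TNx'$, and

$$\|x\|^2+\|x_0\|^2=\|x'\|^2+\|x_0'\|^2=2.\tag{13}$$

We use a comparison of Chevet–Gordon type. Let $h,h'$ be independent standard normal vectors, and consider the process $\|x'\|\,h^Tx+\|x\|\,h'^Tx'$. Between $(x,x')$ and $(z,z')$, its mean squared increment exceeds that of $x^TNx'$ by

$$\big(\|x\|\|x'\|-\|z\|\|z'\|\big)^2+2\big(\|x\|\|z\|-x^Tz\big)\big(\|x'\|\|z'\|-x'^Tz'\big)\ge0.$$

By the Sudakov–Fernique inequality, $\mathbb Et$ is at most the expected supremum of this process.

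Equation (13) and Cauchy–Schwarz give $\|x'\|\|x_0\|+\|x\|\|x_0'\|\le2$ and $\|x\|\|x'\|\le2$. The supremum is therefore at most

$$2\max(\|h\|,\|h'\|)+2\|W_u^Th\|+2\|W_v^Th'\|.$$

Since $\operatorname{Var}\|h\|\le1$, we get $\mathbb Et\le2\sqrt n+2+4\sqrt r$. Finally, $t$ is a $2$-Lipschitz function of $N$, so $\operatorname{Var}t\le4$. Thus $(\mathbb Et^2)^{1/2}\le\mathbb Et+2\le2\sqrt n+8\sqrt r$. ∎

*Proof of Lemma 2.* As in the treatment of the nuclear norm in [8], we scale a subgradient so that it absorbs $N_\perp$. Put $Y=F_J+N_\perp/t$. In the coordinates of (8),

$$x^TYx'\le\|\Delta_ua+L_ub\|\,\|\Delta_va'+L_vb'\|+\|E_ub\|\,\|E_vb'\|+|x|_u|x'|_v\le\|Q_ux\|\,\|Q_vx'\|.$$

The last step is Cauchy–Schwarz together with (8). Hence $\|Q_u^{-1}YQ_v^{-1}\|\le1$.

By (8), $Q_uU\Delta_u^{-1}$ has orthonormal columns, and so does $Q_vV\Delta_v^{-1}$. Therefore

$$\langle Y,X\rangle=\langle O,\Delta_u\Sigma\Delta_v\rangle=\|\Delta_u\Sigma\Delta_v\|_*=\|Q_uXQ_v\|_*.$$

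These two facts show that $Y$ is a subgradient of the weighted norm at $X$. Consequently $t(Y-\widetilde UB\widetilde V^T)$ lies in the polar of the descent cone of $f$, and

$$\delta(f,X)\le\mathbb E\big\|(N-N_\perp)-t(F_J-\widetilde UB\widetilde V^T)\big\|_F^2.$$

The matrix $N-N_\perp$ is centered and independent of $t$, and its expected squared norm is $r(2n-r)$. Expanding the square and applying Lemma 1 proves the claim. ∎

*Proof of Lemma 3.* Let $P_u,P_v$ be the projections defined in Appendix D. Both have rank $d=n-r-r'$.

*Step 1: constraints on the polar cone.* Let $Y\in\mathcal K^\circ$, and take unit vectors $x,x'$ in the ranges of $P_u,P_v$. Rotate $\bar u_i$ towards $x$ through the angle $\eta\alpha$, and $\bar v_i$ towards $x'$ through the angle $\eta\alpha'$. This is an element of $\mathbb G$. Since $X$ is aligned, it changes only the term $\Sigma_{ii}u_iv_i^T$. The change in $\langle Y,X\rangle/\Sigma_{ii}$ is

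$$\eta\big(\alpha s_i\,x^TYv_i+\alpha's_i'\,u_i^TYx'\big)+\eta^2\Big(\alpha\alpha'\rho_{ii}\,x^TYx'-\tfrac12\alpha^2s_i\,\bar u_i^TYv_i-\tfrac12\alpha'^2s_i'\,u_i^TY\bar v_i\Big)+O(\eta^3).$$

This must be nonpositive for all $\eta,\alpha,\alpha'$. The linear term therefore vanishes, which gives

$$P_uYV=0,\qquad U^TYP_v=0.\tag{14}$$

With $\alpha=s_i^{-1/2}$ and $\alpha'=(s_i')^{-1/2}$, the quadratic term gives

$$\bar u_i^TYv_i+u_i^TY\bar v_i\ge2\sqrt{\rho_{ii}}\,\|P_uYP_v\|.$$

Multiply by $K_{ii}$ and sum over $i$. Since $\|G\|_F^2=2\varphi$, the result is

$$\langle Y,G\rangle\ge\|G\|_F^2\,\|P_uYP_v\|.\tag{15}$$

*Step 2: an orthogonal decomposition.* The subspaces $\{P_uZVV^T\}$, $\{UU^TZP_v\}$ and $\mathbb RG$ are mutually orthogonal. Let $\mathcal R$ project onto the orthogonal complement of their sum, which contains every matrix $P_uZP_v$. By (14), $\|N-Y\|_F^2=D_1+D_2+D_3$, where

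$$D_1=\|P_uNV\|_F^2+\|U^TNP_v\|_F^2,\qquad D_2=\frac{\langle N-Y,G\rangle^2}{\|G\|_F^2},\qquad D_3=\|\mathcal R(N-Y)\|_F^2.$$

The term $D_1$ is chi-squared with $2rd$ degrees of freedom, so $D_1=(1+o_P(1))\,2rn$.

Fix $\epsilon\in(0,1)$. By the quarter-circle law, with high probability at least $c_\epsilon n$ singular values of $P_uNP_v$ exceed $(2-\epsilon/2)\sqrt n$, for some $c_\epsilon>0$. With high probability we also have $|\langle N,G\rangle|\le\epsilon\sqrt n\,\|G\|_F$. On these events, every $Y\in\mathcal K^\circ$ falls into one of two cases.

- If $\|P_uYP_v\|<(2-\epsilon)\sqrt n$, Mirsky's inequality for singular values gives $D_3\ge c_\epsilon\epsilon^2n^2/4$. For large $n$ this exceeds $2m_\star$, because $m_\star\le6rn=o(n^2)$.
- Otherwise, (15) and $\|G\|_F^2\le r$ give
$$D_2\ge n\big((2-\epsilon)\|G\|_F-\epsilon\big)_+^2\ge8n\varphi-8\epsilon rn.$$

Since $\epsilon$ is arbitrary, (a) follows.

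*Step 3: stability.* Under the hypothesis of (b), the first case is excluded with high probability for every $\epsilon$. Thus $D_2\ge8n\varphi-o_P(n)$. As $D_1+D_2+D_3\le m_\star+o_P(n)$, we conclude that

$$D_2=4n\|G\|_F^2+o_P(n),\qquad D_3=o_P(n).$$

By (15), $\langle Y,G\rangle\ge0$, so $\langle Y,G\rangle=(2+o_P(1))\sqrt n\,\|G\|_F^2$. Together with (14), this gives

$$\|Y-2\sqrt n\,G-\mathcal R(N)\|_F=o_P(\sqrt n).$$

Finally, $\mathcal R(N)-N_\perp$ is a bounded linear function of the block $(I-P_u)N(I-P_v)$. That block has fixed dimension, so the difference is $O_P(1)$. This proves (10). ∎
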